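\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}

\newcommand{\x}{\mathbf{x}}
\newcommand{\ty}{\tilde{y}}
\newcommand{\tp}{\tilde{p}}
\newcommand{\tr}{\tilde{r}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\tY}{\tilde{\mathcal{Y}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ldim}{\mathsf{Ldim}}
\newcommand{\poly}{\mathrm{poly}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\title{Robust Online Classification: From Denoising to Learnability}
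\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online classification in which features are adversarial, labels are seen only through a noise kernel, and errors are counted against the true labels. We allow arbitrary hypothesis classes and arbitrary kernels over countable spaces. Our main theorem lists all possible growth rates of the minimax risk. Either the risk is at least $T/2$ at every horizon $T$, or it is within constant factors of a nondecreasing concave function of $\log T$, and every such function occurs. In particular, beating a fair coin at one horizon, by any margin, forces risk $O(\log T)$. This happens exactly when the Littlestone dimension is finite and past labels can be denoised in hindsight. The reduction behind this equivalence is efficient. It shows that, for samplable kernels, a problem is learnable online in polynomial time if and only if it has both a polynomial-time noiseless mistake-bound learner and a polynomial-time learner from noisy i.i.d.\ data.
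\end{abstract}

\noindent\textbf{Keywords:} online classification, noise kernel, classification of rates, denoising, efficient reduction

\section{Introduction}

A learner trained on corrupted labels is usually judged by the uncorrupted ones. In the online form of this problem, features arrive in an adversarial order, each must be classified on arrival, and the only feedback is a noisy version of its label. \citet{bps} analyzed bounded Bernoulli noise. \citet{wgs} extended the model to a general \emph{noise kernel} $\cK$. The kernel assigns to each feature $\x$ and label $y$ a set $\cQ_y^{\x}$ of distributions, from which an adversary picks the law of the observation. The object of study is the minimax risk $\tr_T(\cH,\cK)$, the expected number of errors against the true labels in $T$ rounds.

For $N$ labels whose sets are separated by $\gamma$ in squared Hellinger distance, Wu et al.\ proved $\tr_T=O(\Ldim(\cH)^2\log^2(TN)/\gamma)$. They also showed that some dependence on $N$ is unavoidable. When the label set is unbounded, even very strong conditions on the class and on the noise do not ensure learnability.

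\begin{example}[Candidate sets]\label{ex}
Let $\cH$ be the class of constant functions with values in $\mathbb N$, so that $\Ldim(\cH)=1$. A feature $\x$ is a nonempty finite set of integers. The observation is a set that contains the true label, together with each element of $\x$ independently with probability $1/(2\sqrt{|\x|})$. Distinct labels induce distributions at total variation distance at least $1/2$. If the features are fixed in advance, the risk is at most $5/2$ for every $T$. If they may depend on earlier observations, as the model permits, then $\tr_T=T$. Both claims are proved in Appendix~\ref{app:ex}.
\end{example}

Three questions are therefore left: (i) which growth rates can $\tr_T$ have; (ii) which pairs $(\cH,\cK)$ have sublinear risk; and (iii) when can sublinear risk be attained efficiently? The last question, including its oracle-efficient form, was raised by \citet{wgs}, whose predictors enumerate the class or a cover of it. We address all three without assuming a gap or any other structure on the kernel.

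\subsection{Results and Techniques}

Our main result answers the first question completely.

\begin{theorem}[Informal]\label{i1}
For every pair $(\cH,\cK)$, either $\tr_T\ge T/2$ for all $T$, or
$$\tr_T=\Theta(g(\log T))$$
for a nondecreasing concave function $g$. Every positive nondecreasing concave $g$ arises, already with binary labels and binary observations.
\end{theorem}

Thus no class and no kernel produce the rates $\sqrt T$ or $\log^2T$, or a limiting error frequency strictly between $0$ and $1/2$. On the other hand, $\sqrt{\log T}$ and $\log\log T$ do occur. The constants in $\Theta(\cdot)$ depend on the pair. The formal statement is Theorem~\ref{thm:rates}.

The proof has two stages. First, a predictor that beats a coin at one horizon is replayed on the rounds where it fails. This compresses the true labels into a few \emph{noisy} observations and gives risk $O(\log T)$. Second, we single out a small set of suspicious rounds and hand them to a predictor designed for a short horizon $n$. This proves the regularity property $\tr_T=O(\tr_n\log T/\log n)$, from which concavity follows.

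For the second question, we compare prediction with \emph{denoising}, in which all labels are guessed after all observations have been seen.

\begin{theorem}[Informal]\label{i2}
A noiseless online learner with mistake bound $M$ and a denoiser that with high probability mislabels at most $\beta$ past rounds combine, as black boxes, into a predictor with risk $O(M\beta)$. A pair has sublinear risk if and only if $\Ldim(\cH)<\infty$ and it can be denoised with a vanishing fraction of errors.
\end{theorem}

The reduction never enumerates $\cH$ and never consults $\cK$. Example~\ref{ex} shows that a learner for i.i.d.\ data need not yield a denoiser, because features can encode earlier noise. We show that this obstacle disappears when examples have polynomial length, which answers the third question.

\begin{theorem}[Informal]\label{i3}
A problem with a samplable kernel has a polynomial-time predictor with polynomially sublinear risk if and only if (a) the class is learnable in polynomial time in the noiseless mistake-bound model, and (b) it is learnable in polynomial time from i.i.d.\ examples corrupted by the same kernel.
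\end{theorem}

\paragraph{Statistical Queries and Optimization Oracles.}
Two special cases have sharper rates. A binary class with efficient mistake-bound and statistical query learners has an efficient predictor with risk $\tilde O(\sqrt T)$ under random classification noise (Corollary~\ref{cor:sq}). A binary class of finite Littlestone dimension has, under any kernel with a positive gap, a predictor with risk $O(\log T)$ that accesses the class only through an optimization oracle (Corollary~\ref{cor:erm}).

\subsection{Related Work}

The model is due to \citet{wgs}, and Theorem~\ref{i2} strengthens their reduction to pairwise testing (Remark~\ref{rem:pair}). The robust estimator of \citet{ak} has cumulative squared Hellinger error $O(\log|\cH|)$ for finite classes. Combined with sequential covers, it already gives $O(\log T)$ risk for finite alphabets, finite Littlestone dimension and a positive gap. What Theorem~\ref{i1} adds is the absence of these assumptions and the exact list of rates. Classifications of rates in other models include those of \citet{bartok} and \citet{bousquet}.

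Experts that replay a subset of past rounds were used for infinite label sets by \citet{hmrst}, with noiseless feedback. Our pairwise statistics follow the Le Cam--Birg\'e tradition and resemble those of \citet{bbs}. The chains of Section~\ref{sec:rates} are eluder sequences \citep{rvr} with an added condition on the noise, and their lower bound is a change-point argument in the style of \citet{lai}.

\citet{fhqr} convert offline estimators into online ones at the price of a factor $\log|\cH|$. They show that no general conversion is efficient, and they give an efficient one for density estimation from an online base algorithm. Subsampling has been used against corrupted feedback by \citet{lmp}, and against adaptive corruption of i.i.d.\ samples by \citet{bv}. Efficient online learning under Massart noise was studied for margin halfspaces by \citet{dktz}, with errors counted against the noisy labels.

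\section{Problem Formulation and Preliminaries}\label{sec:pre}

The feature set $\cX$, the label set $\cY$ and the observation set $\tY$ are finite or countable. The class $\cH\subset\cY^{\cX}$ has at least two members, and $\cY_{\x}=\{h(\x):h\in\cH\}$. A kernel assigns to each $(\x,y)$ a nonempty set $\cQ_y^{\x}$ of distributions on $\tY$. These sets are taken to be convex, which costs nothing because the adversary may randomize. Logarithms are natural.

Nature fixes $h\in\cH$, and round $t$ proceeds as follows:
\begin{enumerate}
\item Nature presents $\x_t$, whose true label is $y_t=h(\x_t)$;
\item the learner draws $\hat y_t\sim\Phi(\x^t,\ty^{t-1})$ using fresh coins;
\item Nature chooses $\tp_t\in\cQ_{y_t}^{\x_t}$ and reveals $\ty_t\sim\tp_t$.
\end{enumerate}
A strategy $\Psi$ of Nature consists of $h$ and of maps that determine $(\x_t,\tp_t)$ from $\ty^{t-1}$. It is \emph{oblivious} if these maps are constant. Randomized strategies are mixtures of deterministic ones. Nature gains nothing from seeing the predictions, since it can simulate them.

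\begin{definition}
The \emph{risk} of a predictor $\Phi$ at horizon $T$ is $\sup_\Psi\E\sum_{t\le T}1\{\hat y_t\ne y_t\}$. The \emph{minimax risk} $\tr_T=\tr_T(\cH,\cK)$ is its infimum over $\Phi$. The pair is \emph{learnable} if $\tr_T=o(T)$.
\end{definition}

The sequence $\tr_T$ is nondecreasing, and $\tr_1\ge1/2$. We will often run a predictor on part of a longer game.

\begin{lemma}\label{lem:sub}
Let $\Phi$ have risk at most $R$ at horizon $n$. In a game of any length, select rounds so that the selection of round $t$ depends only on $h$, $\x^t$ and $\ty^{t-1}$. Cut the selected rounds into consecutive blocks of $n$, the last being incomplete, and run a new copy of $\Phi$ on each block. Given the history up to the end of the preceding block, the expected number of errors of $\Phi$ in a block is at most $R$.
\end{lemma}
\begin{proof}
Fix that history. In the $n$-round game, Nature can continue the long game in private, draw the observations of unselected rounds itself, and present only the selected rounds. If the long game ends first, it adds arbitrary rounds. This is a valid randomized strategy.
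\end{proof}

\paragraph{Two Kinds of Tests.}
Let $H^2(p,q)=\sum_{\ty}(\sqrt{p[\ty]}-\sqrt{q[\ty]})^2$. For $b\ge2$, define the \emph{clipped divergence}
$$D_b(p,q)=\E_{\ty\sim p}\log\min\{b,\max\{1,p[\ty]/q[\ty]\}\}.$$
The next lemma is proved in Appendix~\ref{app:tests}.

\begin{lemma}\label{lem:tests}
Let $\cP$ and $\cQ$ be nonempty convex sets of distributions on $\tY$. Below, $p$ ranges over $\cP$ and $q$ over $\cQ$.
\begin{enumerate}
\item[(a)] If $H^2(p,q)\ge\gamma$ for all $p,q$, then there is $V:\tY\to[1/4,4]$ such that $\E_pV\le1-2\gamma/9$ and $\E_qV^{-1}\le1-2\gamma/9$ for all $p,q$.
\item[(b)] If $D_b(p,q)\ge\kappa$ for all $p,q$, then there is $G:\tY\to[1/b,b]$ such that $\E_qG\le1$ and $\E_p\log G\ge\kappa-1$ for all $p,q$.
\end{enumerate}
\end{lemma}

\section{Logarithmic or Linear Risk}\label{sec:log}

We first rule out every rate between $\log T$ and $T/2$. The bound is stated for the second moment, which is needed in Section~\ref{sec:rates}.

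\begin{theorem}\label{thm:log}
Suppose some predictor $\Phi$ has risk at most $(1/2-\theta)n$ at some horizon $n$, where $\theta>0$. Then for every $T\ge2$ there is a deterministic predictor whose number of errors $L$ satisfies
$$(\E L^2)^{1/2}\le \frac{Cn^2\log T}{\theta^3}$$
against every strategy of Nature. Here $C$ is an absolute constant.
\end{theorem}

The threshold $1/2$ cannot be raised, since the class of all binary functions on $\mathbb N$ has $\tr_T=T/2$.

\subsection{Proof of Theorem~\ref{thm:log}}

\paragraph{A gap is forced.}
Let $y\ne y'$ belong to $\cY_{\x}$, and let $p\in\cQ_y^{\x}$ and $q\in\cQ_{y'}^{\x}$. Nature may present $\x$ in all $n$ rounds, with label $y$ and noise $p$, or with label $y'$ and noise $q$. The two expected error counts add up to at least $n(1-\mathsf{TV}(p^{\otimes n},q^{\otimes n}))$. Hence
$$4\theta^2\le\mathsf{TV}(p^{\otimes n},q^{\otimes n})^2\le H^2(p^{\otimes n},q^{\otimes n})\le nH^2(p,q).$$
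Put $\gamma=4\theta^2/n$. By Lemma~\ref{lem:tests}(a), there are functions $V_{\x,y,y'}:\tY\to[1/4,4]$, for $y,y'\in\cY_{\x}$, such that
\begin{equation}\label{eq:V}
V_{\x,y,y}=1,\qquad V_{\x,y',y}=1/V_{\x,y,y'},\qquad
\E_pV_{\x,y,y'}\le1-2\gamma/9\quad(y'\ne y,\ p\in\cQ_y^{\x}).
\end{equation}

\paragraph{Experts that replay noisy observations.}
Each set $A\subset[T]$ defines an expert. At round $t$ it cuts $A\cap[t-1]$ into blocks of $n$. It feeds $\Phi$ the features and observations of the last, incomplete block, followed by $\x_t$. Its prediction $g_{A,t}$ is a label in $\cY_{\x_t}$ to which $\Phi$ gives the largest probability, with ties broken by a fixed rule.

Since $g_{A,t}$ depends on $A$ only through $A\cap[t-1]$, we can define a random set $A^*$ recursively by
$$t\in A^*\iff g_{A^*,t}\ne y_t.$$
This selection satisfies the condition of Lemma~\ref{lem:sub}. In each selected round, $\Phi$ gives the true label probability at most $1/2$. So the conditional expected length of a block is at most $(1-2\theta)n$, and the block is completed with conditional probability at most $1-2\theta$. The number of blocks is therefore dominated by a geometric variable with success probability $2\theta$, which gives
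\begin{equation}\label{eq:A}
(\E|A^*|^2)^{1/2}\le n/\theta.
\end{equation}

\paragraph{Aggregation.}
Expert $A$ starts with weight $\pi(A)=T^{-|A|}(1+1/T)^{-T}$. These weights sum to one, and
\begin{equation}\label{eq:prior}
\log(1/\pi(A))\le|A|\log T+1.
\end{equation}
At round $t$, let $W_t(y)$ be the total weight of the experts that predict $y$. We predict a label $f_t$ maximizing $W_t$. After seeing $\ty_t$, we multiply the weight of each expert $A$ by $F_t(g_{A,t})$, where
$$F_t(y)=\sum_{y'}W_t(y')\,\frac{2}{1+V_{\x_t,y,y'}(\ty_t)}\ \ge\ \frac25 .$$
The identity $2/(1+v)+2/(1+1/v)=2$ gives $\sum_yW_t(y)F_t(y)=1$, so the total weight remains one. By Jensen's inequality and \eqref{eq:V},
$$\E_{\ty_t\sim\tp_t}\frac1{F_t(y_t)}\le\sum_{y'}W_t(y')\,\frac{1+\E_{\tp_t}V_{\x_t,y_t,y'}}2\le1-\frac\gamma9\,(1-W_t(y_t)).$$
If $f_t\ne y_t$, then $W_t(y_t)\le1/2$. Whether $t\in A^*$ is determined before $\ty_t$ is drawn. It follows that
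$$Z=\prod_{t\notin A^*}\frac{\exp(\frac{\gamma}{18}1\{f_t\ne y_t\})}{F_t(y_t)}$$
has mean at most one. By Markov's inequality, $\E(\log_+Z)^2\le2$.

The final weight of $A^*$ is at most one, so $\pi(A^*)(2/5)^{|A^*|}\prod_{t\notin A^*}F_t(y_t)\le1$. Together with \eqref{eq:prior}, this gives
$$\frac\gamma{18}\,(L-|A^*|)\le\log Z+|A^*|(\log T+1)+1 .$$
The theorem follows from \eqref{eq:A} and the value of $\gamma$.\qed

\section{The Complete List of Rates}\label{sec:rates}

\begin{theorem}\label{thm:rates}
Every pair $(\cH,\cK)$ satisfies exactly one of the following:
\begin{enumerate}
\item[(a)] $\tr_T\ge T/2$ for every $T$;
\item[(b)] $\tr_T=\Theta(g(\log T))$ for a nondecreasing concave function $g:[0,\infty)\to(0,\infty)$.
\end{enumerate}
Conversely, every such $g$ occurs for a pair with $\cY=\tY=\{0,1\}$, $\Ldim(\cH)=1$ and $|\cQ_y^{\x}|=1$ for all $\x,y$.
\end{theorem}

Until the converse, we fix a pair for which (a) fails, so that Theorem~\ref{thm:log} applies. The letter $C$ now denotes constants that depend only on this pair. We introduce one quantity that bounds the risk from below at a short horizon and bounds its later growth from above.

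\subsection{Lower Bound via Weak Chains}

\begin{definition}\label{def:chain}
Fix an integer $b\ge2$ and $\kappa>0$. A triple $(\x,y,y')$ with distinct $y,y'\in\cY_{\x}$ is \emph{weak} if $D_b(p,q)\le\kappa$ for some $p\in\cQ_y^{\x}$ and $q\in\cQ_{y'}^{\x}$. Otherwise it is \emph{strong}.

A \emph{$(b,\kappa)$-chain} consists of $h_0,\dots,h_b\in\cH$ and $\x_1,\dots,\x_b\in\cX$ such that, for each $i\in[b]$, the triple $(\x_i,h_i(\x_i),h_0(\x_i))$ is weak and $h_i(\x_j)=h_0(\x_j)$ for all $j<i$.

The \emph{delay} $\sigma(b)$ is the largest $S\in[b]$ for which a $(b,\frac{\log b}{4S})$-chain exists. It is $0$ if there is no such $S$.
\end{definition}

A chain offers $b$ opportunities to depart from $h_0$. At each of them, $S$ observations are too few to tell a departure from a false alarm.

\begin{lemma}\label{lem:lower}
For every $b\ge2$, we have $\tr_{b^2}\ge\frac38\sigma(b)$.
\end{lemma}
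\begin{proof}
Assume $S=\sigma(b)\ge1$. Take a corresponding chain, and let $(p_i,q_i)$ witness that its $i$th triple is weak. Consider a predictor with risk $R$ at horizon $b^2$. Nature presents $\x_1,\dots,\x_b$ in order, each for an epoch of $S$ rounds, and fills any remaining rounds arbitrarily. Let $a_i$ count the predictions in epoch $i$ that differ from $h_0(\x_i)$.

In the null scenario, the target is $h_0$ and epoch $j$ has noise $q_j$. Some $i$ satisfies $\E_0a_i\le R/b$. In the alternative scenario, the target is $h_i$, the epochs $j<i$ are unchanged, and epoch $i$ has noise $p_i$.

Under the alternative, the clipped log-likelihood ratios of epoch $i$ have expected sum at most $\frac14\log b$. With probability at least $3/4$, their sum is less than $\log b$. On this event none of them is clipped from above, so the likelihood ratio of the two scenarios through epoch $i$ is less than $b$. Therefore
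$$\E_ia_i\le b\,\E_0a_i+S/4\le R+S/4.$$
Under the alternative, every prediction of $h_0(\x_i)$ in epoch $i$ is wrong. Thus $R\ge S-\E_ia_i\ge3S/4-R$.
\end{proof}

\subsection{Upper Bound via Delegation to a Short Horizon}

\begin{proposition}\label{prop:deleg}
For all $b\ge2$ and $T\ge b^2$,
$$\tr_T\le\tr_{b^2}+C\,(1+\sigma(b))\,\frac{\log T}{\log b}.$$
\end{proposition}
\begin{proof}
Put $S=\sigma(b)+1$ and $\kappa=\frac{\log b}{4S}$. If $\kappa<2$, then $S/\log b>1/8$ and Theorem~\ref{thm:log} gives the claim. So assume $\kappa\ge2$. Then $S\le b$, and hence no $(b,\kappa)$-chain exists. For every strong triple, Lemma~\ref{lem:tests}(b) gives a function $G_{\x,y,y'}:\tY\to[1/b,b]$ with
\begin{equation}\label{eq:G}
\E_qG_{\x,y,y'}\le1\quad(q\in\cQ_{y'}^{\x}),\qquad
\E_p\log G_{\x,y,y'}\ge\kappa/2\quad(p\in\cQ_y^{\x}).
\end{equation}

We run the predictor $f_t$ of Section~\ref{sec:log} in the background and keep the notation of that section. Thus $\E L^2\le C\log^2T$ and $\E|A^*|\le C$. An error of $f_t$ is called weak or strong according to the triple $(\x_t,y_t,f_t)$.

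Two separate rules \emph{mark} rounds, using only $\x^t$ and $\ty^{t-1}$. On unmarked rounds we output $f_t$. Marked rounds are passed, in blocks of $b^2$, to a predictor whose risk at horizon $b^2$ is at most $R=\tr_{b^2}+1$.

\emph{Rule 1 catches weak errors.} Keep $\Lambda=\lceil\log T\log b\rceil$ lists of labeled features, all empty at first. A list \emph{flags} round $t$ if it has fewer than $b$ entries and there is $h'\in\cH$ that agrees with the list and makes $(\x_t,h'(\x_t),f_t)$ a weak triple. If some list flags the round, mark it and append $(\x_t,f_t)$ to the first such list. This rule marks $J_1\le\Lambda b$ rounds.

Call a list \emph{clean} if the target $h$ agrees with it. A clean list has fewer than $b$ entries, since otherwise it would give a $(b,\kappa)$-chain with $h_0=h$. Taking $h'=h$ shows that a clean list flags every weak error. Each error of $f_t$ spoils at most one list. Hence all weak errors among the first $\Lambda$ errors are marked. The expected number of unmarked weak errors is at most
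\begin{equation}\label{eq:weak}
\E(L-\Lambda)_+\le\E L^2/\Lambda\le C\log T/\log b.
\end{equation}

\emph{Rule 2 catches strong errors.} Keep a second set of weights $v_A$, starting from $\pi(A)$, with total $\bar v$. Let $\alpha_t$ be the fraction of $\bar v$ held by experts with $g_{A,t}\ne f_t$.
\begin{itemize}
\item If $\alpha_t\ge1/b$, mark the round and halve the weights of these experts.
\item Otherwise, multiply $v_A$ by $G_{\x_t,g_{A,t},f_t}(\ty_t)$ whenever $(\x_t,g_{A,t},f_t)$ is a strong triple.
\end{itemize}
Let $J_2$ be the number of rounds marked by this rule. Let $L'$ count the strong errors outside $A^*$ that it does not mark.

A round marked by Rule 2 lowers $\log\bar v$ by at least $1/(2b)$. Any other round multiplies $\bar v$ by at most $1+\alpha_tb\le2$. If $f_t=y_t$ in such a round, then by \eqref{eq:G} the multiplier has conditional mean at most one, so its logarithm has conditional mean at most zero. At the end of the game, therefore,
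$$\E\log\bar v\le-\E J_2/(2b)+\E L\log2 .$$

Now follow the weight of $A^*$. A round in $A^*$ multiplies it by at least $1/b$. In a round outside $A^*$ we have $g_{A^*,t}=y_t$, so the weight changes only if $f_t\ne y_t$. It is then halved if Rule 2 marks the round. If the round is counted by $L'$, its logarithm gains at least $\kappa/2$ in conditional mean, by \eqref{eq:G}. In the remaining case it is unchanged. Which case applies is determined before $\ty_t$ is drawn. Thus
$$\E\log v_{A^*}\ge\E\log\pi(A^*)-\E|A^*|\log b-\E L\log2+\frac\kappa2\,\E L'.$$
Since $v_{A^*}\le\bar v$, the last two displays and \eqref{eq:prior} give
\begin{equation}\label{eq:strong}
\frac{\E J_2}{2b}+\frac\kappa2\,\E L'\le C\log T .
\end{equation}

\emph{Total risk.} There are at most $L'+|A^*|$ unmarked strong errors. By \eqref{eq:weak} and \eqref{eq:strong}, the unmarked rounds contribute at most $CS\log T/\log b$ to the risk. By Lemma~\ref{lem:sub}, the marked rounds contribute at most
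$$R\Big(1+\frac{\E(J_1+J_2)}{b^2}\Big)\le R+\frac{C\log^2b\,\log T}{b}\le\tr_{b^2}+\frac{C\log T}{\log b}.$$
The first inequality uses $R\le C\log b$, which follows from Theorem~\ref{thm:log}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rates}}

The two alternatives are exclusive, because a positive concave function grows at most linearly. Suppose (a) fails, and define
$$g(u)=\inf_{b\ge2}\ \tr_{b^2}\Big(1+\frac u{\log b}\Big).$$
As an infimum of nondecreasing affine functions, $g$ is nondecreasing and concave. Also $g\ge1/2$.

Lemma~\ref{lem:lower} and $\tr_{b^2}\ge1/2$ give $1+\sigma(b)\le5\tr_{b^2}$. Proposition~\ref{prop:deleg} then shows that $\tr_T\le C\tr_{b^2}(1+\log T/\log b)$ when $b^2\le T$. Monotonicity gives the same bound when $b^2>T$. Hence $\tr_T\le Cg(\log T)$. In the other direction, for $T\ge4$ the choice $b=\lfloor\sqrt T\rfloor$ satisfies $b^2\le T\le b^4$, so $g(\log T)\le5\tr_T$.

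\paragraph{Every concave function occurs.}
Scale $g$ so that $g(1)=1$. By concavity, $u/g(u)$ is nondecreasing. Let $\cX=\{3,4,\dots\}$, and let $\cH$ consist of the zero function and the indicators of single points. At feature $x$, flip the label with probability $1/(1+e^{a_x})$, where
$$a_x=\frac{\log x}{g(\log x)}\ge1.$$

For the lower bound, take $h_0=0$ and $\x_i=i+2$, and let $h_i$ be the indicator of $\x_i$. The clipped divergences along this chain are at most $a_{b+2}$. Therefore
$$\sigma(b)\ge\Big\lfloor\frac{\log b}{4a_{b+2}}\Big\rfloor\ge\frac{g(\log b)}8-1.$$
With $b=\lfloor\sqrt T\rfloor$, concavity gives $g(\log b)\ge g(\log T)/4$. Lemma~\ref{lem:lower} and $\tr_T\ge1/2$ yield $\tr_T=\Omega(g(\log T))$.

For the upper bound, record for each $x$ the number of ones minus the number of zeros observed there. Predict $1$ exactly when this count is at least
$$k_x=\Big\lceil\frac{2\log\min\{x,T\}}{a_x}\Big\rceil\le1+2g(\log T).$$
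The count is a random walk that moves in the direction of the true label with probability above $2/3$. Once it reaches a level, it makes at most $3$ visits to that level in expectation. It reaches the level $j$ steps against its drift with probability $e^{-a_xj}$.

The feature with label $1$, if there is one, therefore causes at most $3k_x+2$ expected errors. A feature with label $0$ causes at most $5e^{-a_xk_x}\le5\min\{x,T\}^{-2}$ expected errors, conditionally on the history at its first appearance. At most $T$ features appear, so these terms sum to $O(1)$.\qed

\begin{remark}\label{rem:delay}
The delay also locates the rate of a given learnable pair. Put $b_j=2^{2^j}$ and $T=b_J^2$. Iterating Proposition~\ref{prop:deleg} gives
$$\tfrac38\max_{j\le J}\sigma(b_j)\le\tr_T\le C\sum_{j\le J}(1+\sigma(b_j)).$$
This determines $\tr_T$ within a factor $O(\log\log T)$. It determines $\tr_T$ within a constant factor when $\sigma(b)$ is of the order of a positive power of $\log b$.
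\end{remark}

\section{Reduction to Denoising: a Characterization of Learnability}\label{sec:red}

We now identify the pairs that fall under alternative (b). A \emph{denoiser} maps $(\x^t,\ty^t)$ to guesses of $y_1,\dots,y_t$. The pair is \emph{denoisable} if some denoiser makes $o(t)$ wrong guesses in expectation, uniformly over the strategies of Nature.

A possibly randomized noiseless learner has \emph{mistake bound} $M$ if it makes at most $M$ expected mistakes on every fixed sequence of at most $T$ examples labeled by a member of $\cH$. The standard optimal algorithm has $M=\Ldim(\cH)$ for any label set \citep{lit,dsbs}.

One cannot simply feed denoised labels to a noiseless learner. A single wrong label voids its guarantee, and the denoiser may be wrong about different rounds at different times. Algorithm~\ref{alg} deals with both problems by voting over sparse subsamples that are redrawn in every round.

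\begin{algorithm}[h]
\caption{Predictor via Denoising and Subsampling}\label{alg}
\textbf{Input}: noiseless learner $\mathcal A$, denoiser $\mathcal D$, error bound $\beta\ge1$\;
\For{$t=1,\dots,T$}{
Receive $\x_t$, and label the past rounds with $\mathcal D(\x^{t-1},\ty^{t-1})$\;
\For{$j=1,\dots,\lceil8\log T\rceil$}{
Keep each past round independently with probability $\rho=1/(8\beta)$\;
Train a new copy of $\mathcal A$ on the kept rounds, in order, and record its prediction at $\x_t$\;
}
Output the most frequent prediction, and receive $\ty_t$\;
}
\end{algorithm}

\begin{theorem}\label{thm:red}
Let $T\ge2$, and let $\mathcal A$ have mistake bound $M$. Fix a strategy of Nature. Suppose that, for each $t<T$, the denoiser makes more than $\beta$ wrong guesses with probability at most $\delta$. Then Algorithm~\ref{alg} makes at most $64M\beta+\delta T+1$ errors in expectation.
\end{theorem}
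\begin{proof}
Consider an ideal copy of $\mathcal A$ that receives the \emph{true} labels of a $\rho$-subsample of the rounds before $t$. Let $\lambda_t$ be its probability of error at $\x_t$. This is a function of $h$ and $\x^t$.

For any fixed $\x^T$, run $\mathcal A$ on a $\rho$-subsample of the whole sequence. Round $t$ is kept and misclassified with probability $\rho\lambda_t$. Hence $\sum_t\lambda_t\le M/\rho$ for \emph{every} sequence. In particular, at most $8M/\rho=64M\beta$ rounds have $\lambda_t>1/8$, however the features are generated.

Consider any other round, and suppose the denoiser has made at most $\beta$ wrong guesses. A subsample contains one of them with probability at most $\rho\beta=1/8$. If it contains none, the actual copy behaves like the ideal one. So the votes are conditionally independent, and each is wrong with probability at most $1/4$. By Hoeffding's inequality, at least half of them are wrong with probability at most $1/T$. Summing over the rounds proves the theorem.
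\end{proof}

\begin{remark}\label{rem:pair}
In the elimination algorithm of \citet{wgs}, pairwise tests with error bound $C$ ensure that every surviving hypothesis has at most $2C$ errors on the past. That algorithm is therefore a denoiser. Theorem~\ref{thm:red} replaces the factor $\log|\cH|$ in their reduction by $\Ldim(\cH)$.
\end{remark}

\begin{theorem}\label{thm:char}
For every pair $(\cH,\cK)$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\tr_n<n/2$ for some $n$;
\item[(ii)] $\tr_T=O(\log T)$;
\item[(iii)] $\Ldim(\cH)<\infty$ and the pair is denoisable.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:log} shows that (i) implies (ii).

Assume (ii). A predictor is also a denoiser, so the pair is denoisable. If $\cH$ shatters a tree of depth $T$, Nature can follow a uniformly random branch, using one fixed noise distribution for each $(\x,y)$. Each label is then uniform on two values given the past, so $\tr_T\ge T/2$. Hence $\Ldim(\cH)<\infty$.

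Assume (iii), and let $e_T=o(T)$ bound the expected number of wrong guesses at all times $t<T$. By Markov's inequality, Theorem~\ref{thm:red} applies with $\beta=1+\sqrt{Te_T}$ and $\delta=\sqrt{e_T/T}$. It gives $\tr_T=o(T)$, which implies (i).
\end{proof}

\subsection{Denoising via Batch Learning}

In the batch problem, Nature fixes $h\in\cH$, a distribution $\mu$ on $\cX$, and a member $q_{\x}\in\cQ_{h(\x)}^{\x}$ for each $\x$. Examples are i.i.d., with $\x\sim\mu$ and $\ty\sim q_{\x}$. An \emph{$(m,\epsilon)$-batch learner} receives $m$ examples and a test point from $\mu$. It returns the true label of the test point with probability at least $1-\epsilon$, whatever Nature has fixed.

An online history is not an i.i.d.\ sample, since its features and noise distributions can depend on earlier noise. A small random subsample, however, can carry only a limited amount of information about that noise.

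\begin{lemma}\label{lem:batch}
Given $(\x^t,\ty^t)$, draw $m$ rounds uniformly with replacement, train an $(m,\epsilon)$-batch learner on them, and use it to label $\x_1,\dots,\x_t$. The expected fraction of wrong guesses is at most
$$\epsilon+\sqrt{\frac{m^3\log(|\cX||\tY|)}{2t}}.$$
Against an oblivious Nature it is at most $\epsilon+m^2/t$, also for infinite spaces.
\end{lemma}
\begin{proof}
Let $i_1,\dots,i_m$ be the sampled rounds, and let $i_0$ be an independent uniform round. We must bound the probability of error at $\x_{i_0}$.

Given the game and these indices, draw substitutes $\ty'_j\sim\tp_{i_j}$ independently. Conditionally on the game, the pairs $(\x_{i_j},\ty'_j)$ are i.i.d. Their features follow the empirical distribution of $\x^t$. Their noise distribution at $\x$ is an average of members of $\cQ_{h(\x)}^{\x}$, so it belongs to that set by convexity. With the substitutes, the probability of error is therefore at most $\epsilon$.

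Against an oblivious Nature, the real and substituted samples have the same law given that $i_1,\dots,i_m$ are distinct. This proves the second claim.

For the first claim, replace the real observations by substitutes one at a time. When the $j$th is replaced, let $U$ consist of $\x_{i_0}$ and the other $m-1$ pairs in their current form. The index $i_j$ is independent of $(U,\ty^t)$. By the chain rule for mutual information,
$$\sum_{s=1}^tI(\ty_s;U\mid\ty^{s-1})=I(\ty^t;U)\le m\log(|\cX||\tY|).$$
Both $\x_s$ and $\tp_s$ are functions of $\ty^{s-1}$. Given $i_j=s$, the $s$th summand is thus the KL divergence from the law of $(\ty^{s-1},U,\ty_s)$ to the law of $(\ty^{s-1},U,\ty'_j)$. By the inequalities of Pinsker and Jensen, the replacement changes the joint law of the sample and the test point by at most $\sqrt{m\log(|\cX||\tY|)/(2t)}$ in total variation. There are $m$ replacements.
\end{proof}

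\begin{corollary}\label{cor:obl}
A pair has $o(T)$ minimax risk against oblivious strategies if and only if $\Ldim(\cH)<\infty$ and, for every $\epsilon>0$, it has an $(m,\epsilon)$-batch learner for some $m$.
\end{corollary}
\begin{proof}
For sufficiency, Lemma~\ref{lem:batch} gives a denoiser against oblivious strategies, and we apply Theorem~\ref{thm:red} as in the proof of Theorem~\ref{thm:char}. For necessity, both a random branch of a shattered tree and an i.i.d.\ sequence are mixtures of oblivious strategies. The former forces $\Ldim(\cH)<\infty$. The latter turns a predictor with risk $R$ at horizon $T$ into a $(T,R/T)$-batch learner: feed it a prefix of uniformly random length in $\{0,\dots,T-1\}$, followed by the test point.
\end{proof}

By Example~\ref{ex}, the corollary is false for adaptive strategies. In particular, the first bound in Lemma~\ref{lem:batch} must depend on the sizes of the spaces.

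\section{Polynomial-Time Predictors}\label{sec:eff}

Consider a family $(\cH_n,\cK_n)$ whose features, labels and observations are $n$-bit strings. Algorithms may be randomized, and all running times are enforced by a clock. The kernel is \emph{samplable} if, given $(\x,y)$, one can sample in time $\poly(n)$ from some fixed member of $\cQ_y^{\x}$.

\begin{theorem}\label{thm:eff}
For a family with a samplable kernel, the following are equivalent.
\begin{enumerate}
\item[(i)] For some $c>0$, there is a predictor with running time $\poly(n,T)$ and risk $\poly(n)\,T^{1-c}$.
\item[(ii)] Both of the following exist:
\begin{enumerate}
\item[(a)] a noiseless learner with mistake bound $\poly(n)$ and time $\poly(n,\log T)$ per round;
\item[(b)] an $(m,\epsilon)$-batch learner whose sample size and running time are $\poly(n,1/\epsilon)$.
\end{enumerate}
\end{enumerate}
The implication from (ii) to (i) holds for every kernel.
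\end{theorem}
\begin{proof}
Assume (ii), with $m=O((n/\epsilon)^a)$, and take $\epsilon=T^{-1/(3a+2)}$. By Lemma~\ref{lem:batch}, at every time $t<T$ the expected number of wrong guesses is at most
$$\epsilon T+\sqrt{m^3nT}\le\poly(n)\,\epsilon T.$$
By Markov's inequality, Theorem~\ref{thm:red} applies with $\beta=\poly(n)\sqrt\epsilon\,T$ and $\delta=\sqrt\epsilon$. Algorithm~\ref{alg} runs in polynomial time, so (i) holds with $c=1/(6a+4)$.

Assume (i). The conversion in Corollary~\ref{cor:obl} gives (b). For (a), choose $T_0=\poly(n)$ at which the risk is at most $T_0/4$. Given a labeled list of fewer than $T_0$ examples and a feature $\x$, a \emph{trial} corrupts the list with freshly sampled noise and asks the predictor for the label of $\x$. Along any list of $T_0$ examples labeled by a member of $\cH_n$, the error probabilities of the successive trials sum to at most $T_0/4$.

The noiseless learner stores the list of its mistakes and predicts by the plurality of $\lceil36\log T\rceil$ independent trials. If the list reaches length $T_0$, it predicts arbitrarily from then on. When one trial errs with probability at most $1/3$, the plurality errs with probability at most $T^{-2}$. So, outside an event of probability $1/T$, every stored example has trial error above $1/3$. The list then never reaches length $T_0$. The mistake bound is therefore at most $T_0+1$.
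\end{proof}

Under standard assumptions, neither part of (ii) can be dropped. Parities satisfy (a), while (b) under random label flips would solve learning parity with noise. If one-way functions exist, (b) does not imply (a) even without noise \citep{blum}.

The equivalence does not preserve the exponent of $T$. Better denoisers give better exponents, as the next two cases show.

\subsection{Statistical Query Learners}

Let $\cY=\tY=\{0,1\}$, and let each label be flipped with a known probability $\eta<1/2$. A statistical query learner asks for $\E_\mu\phi(\x,h(\x))$, with $\phi$ taking values in $[0,1]$, and receives the answer within a tolerance $\tau$. \citet{kearns} showed that such learners tolerate this noise on i.i.d.\ data. We obtain an online counterpart.

\begin{corollary}\label{cor:sq}
Suppose a family of classes satisfies (ii)(a) of Theorem~\ref{thm:eff} and has a deterministic, distribution-free, polynomial-time statistical query learner. Then it has a polynomial-time predictor with risk $\poly(n,\log T)\sqrt T/(1-2\eta)$.
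\end{corollary}
\begin{proof}
By the boosting theorem of \citet{ad}, error $\epsilon$ can be reached in polynomial time with $Q=\poly(n,\log(1/\epsilon))$ queries of tolerance $\tau=\epsilon/\poly(n,\log(1/\epsilon))$. We run this learner on the empirical distribution of $\x^t$. A query $\phi$ is answered by the average over $s\le t$ of
$$\frac{(1-\eta)\phi(\x_s,\ty_s)-\eta\,\phi(\x_s,1-\ty_s)}{1-2\eta},$$
clipped to $[0,1]$ and rounded to the nearest multiple of $\tau$.

Given $\ty^{s-1}$, this term has mean $\phi(\x_s,y_s)$ and lies in an interval of length $1/(1-2\eta)$. For a fixed $\phi$, Azuma's inequality shows that the unrounded answer is off by more than $\tau/2$ with probability at most $2\exp(-t\tau^2(1-2\eta)^2/2)$. Because the answers are rounded, all queries belong to a family of size at most $Q(2+1/\tau)^Q$ that is fixed before the game.

Take $\epsilon=\poly(n,\log T)/((1-2\eta)\sqrt t)$, guessing arbitrarily if $\epsilon\ge1/2$. A union bound makes all answers valid with probability at least $1-1/T$. The denoiser then makes at most $2\epsilon t$ wrong guesses. Apply Theorem~\ref{thm:red}.
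\end{proof}

The statistical query lower bound of \citet{ddkwz} for noisy halfspaces suggests that the exponent $1/2$ cannot be improved in this generality.

\subsection{Optimization Oracles}

An \emph{optimization oracle} for a binary class returns $h\in\cH$ maximizing $\sum_sc_sh(\x_s)$ for given features $\x_s$ and real weights $c_s$.

\begin{corollary}\label{cor:erm}
Let $\cY=\{0,1\}$ and $d=\Ldim(\cH)<\infty$. Suppose $H^2(p,q)\ge\gamma>0$ for all $\x$, $p\in\cQ_0^{\x}$ and $q\in\cQ_1^{\x}$, and that tests satisfying \eqref{eq:V} are given. A noiseless learner with mistake bound $M$ and one oracle call per round yield risk $O(Md\log T/\gamma)$. In particular, risk $O(256^dd\log T/\gamma)$ is attainable with access to $\cH$ through the oracle alone.
\end{corollary}
\begin{proof}
Denoise with the output $\hat h$ of the oracle for the weights $c_s=\log V_{\x_s,0,1}(\ty_s)$. Since $\log V_{\x,y,y'}=(y'-y)\log V_{\x,0,1}$, optimality gives
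$$\prod_{s\le t}V_{\x_s,y_s,\hat h(\x_s)}(\ty_s)\ge1.$$
By \citet{bps}, there are at most $(T+1)^d$ rules $\psi(\x^s)$ such that, on every feature sequence, each member of $\cH$ agrees with one of them. For each rule, \eqref{eq:V} shows that
$$\prod_{s\le t}V_{\x_s,y_s,\psi(\x^s)}(\ty_s)\exp\Big(\frac{2\gamma}9\,1\{\psi(\x^s)\ne y_s\}\Big)$$
has mean at most one. By Markov's inequality and a union bound, with probability at least $1-1/T$ the hypothesis $\hat h$ makes at most $\frac9{2\gamma}\log(T(T+1)^d)$ wrong guesses. Apply Theorem~\ref{thm:red}.

For the last claim, \citet{ks}, improving on \citet{assos}, give a noiseless learner with $M=O(256^d)$ that needs only a hypothesis consistent with its examples. The oracle supplies one when called with weights $\pm1$.
\end{proof}

\section{Conclusion}

Over countable spaces, the minimax risk of robust online classification is either linear or, up to constant factors, a concave function of $\log T$, and there is no further restriction. Sublinear risk requires exactly two things: noiseless online learnability and denoising in hindsight. For polynomial-time learning, the second requirement reduces to ordinary noise-tolerant learning from i.i.d.\ data.

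Several quantitative questions remain. We do not know the best dependence on $n$ and $\theta$ in Theorem~\ref{thm:log}, or whether the sum in Remark~\ref{rem:delay} can be replaced by its largest term. We also do not know how much of the loss in the exponent in Theorem~\ref{thm:eff} is necessary.

\appendix

\section{Proof of Lemma~\ref{lem:tests}}\label{app:tests}

We use the minimax theorem of \citet{fan}. It allows the minimum over a compact convex set to be exchanged with the supremum over a convex set, for a function that is continuous and convex in the first variable and affine in the second. The set of functions from $\tY$ to a compact interval is compact in the product topology. The functionals below are continuous on it, because each distribution has all but an arbitrarily small mass on a finite set.

\paragraph{Part (a).}
Consider $\E_pV_0+\E_qV_0^{-1}$ for $V_0:\tY\to[1/2,2]$. For fixed $p$ and $q$, choose $V_0=(p+2q)/(2p+q)$ pointwise, with value $1$ where both vanish. At every other point,
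$$p(V_0-1)+q(V_0^{-1}-1)=-\frac{(p-q)^2(p+q)}{(2p+q)(p+2q)}\le-\frac49\cdot\frac{(p-q)^2}{p+q}\le-\frac49(\sqrt p-\sqrt q)^2 .$$
By the minimax theorem, a single $V_0$ satisfies $a+a'\le2-4\gamma/9$, where $a=\sup_p\E_pV_0$ and $a'=\sup_q\E_qV_0^{-1}$. Both numbers lie in $[1/2,2]$. The function $V=\sqrt{a'/a}\,V_0$ takes values in $[1/4,4]$, and both required expectations are at most $\sqrt{aa'}\le1-2\gamma/9$.

\paragraph{Part (b).}
Consider $\E_p\log G_0-\E_q(G_0-1)$ for $G_0:\tY\to[1,b]$. This functional is concave in $G_0$. For fixed $p$ and $q$, choose $G_0=\min\{b,\max\{1,p/q\}\}$, with value $1$ where both vanish. Then $\E_p\log G_0\ge\kappa$, and $q(G_0-1)\le p$ pointwise. So the functional is at least $\kappa-1$.

By the minimax theorem, a single $G_0$ attains this bound for all $p$ and $q$. Put $a=\sup_q\E_qG_0\in[1,b]$ and $G=G_0/a$. Then $\E_qG\le1$, and
$$\E_p\log G\ge\E_p\log G_0-(a-1)\ge\kappa-1.$$\qed

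\section{Proof of the Claims in Example~\ref{ex}}\label{app:ex}

Suppose the features are fixed in advance. Predict the least element of the intersection of all past observations. A wrong label belongs to any one observation with probability at most $1/2$. After $k\ge2$ rounds, the expected number of wrong labels in the intersection is therefore at most
$$\frac{|\x_1\cap\x_2|}{4\sqrt{|\x_1||\x_2|}}\;2^{-(k-2)}\le2^{-k}.$$
The risk is at most $2+\sum_{k\ge2}2^{-k}=5/2$.

An adaptive Nature draws the true label uniformly from $\x_1=[N]$ and then plays $\x_{t+1}=\ty_t$. Every label in $\ty_t\subset\x_t$ gives $\ty_t$ the same likelihood, and every other label gives it likelihood zero. By induction, the posterior of the label at round $t$ is uniform on $\x_t$. Any predictor therefore errs at round $t$ with probability at least $1-\E[1/|\x_t|]$.

Given $\x_t$, the size $|\x_{t+1}|$ dominates a binomial variable with mean $\sqrt{|\x_t|}/2$. For each fixed $t$, it follows that $|\x_t|\to\infty$ in probability as $N\to\infty$. Hence $\tr_T=T$.\qed

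\end{document}
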